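# Finite termination of two-point collinear scaling algorithms with exact line searches: Möbius transforms of quadratics rather than conic functions

Claude

*Autonomous unpublished manuscript*

We determine the functions on which the two-point collinear scaling algorithms of Sorensen (1980) and Ariyawansa (1990) terminate. We assume exact line searches, Broyden family updates and $n\ge2$ variables. The objective is $C^2$, has compact sublevel sets, and has a Hessian that is positive definite on the vectors orthogonal to the gradient. With the usual choice of horizon, the algorithms terminate within $n$ steps from every initial point and matrix if and only if the objective is a Möbius transform of a quadratic. On any other analytic objective, such as a nonquadratic conic function, almost every run is infinite. We extend this classification to all analytic, affinely invariant two-point choices of horizon. For $n=2$ we also find exact q-orders from almost every start. The order on a nonquadratic conic function is $(1+\sqrt5)/2$, as for the BFGS method. On the exponential of a quadratic the usual choice has order $3$, against $1+\sqrt2$ for the BFGS method.

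*Key words:* Collinear scalings, conic functions, quasi-Newton methods, finite termination, nonlinear scaling, q-order of convergence.

## 1. Introduction

Let $f:X\to\mathbb R$, $X\subseteq\mathbb R^n$, be a function to be minimized. Suppose that it has a minimizer $x_*$ with $A:=f''(x_*)$ positive definite, and put

$$q(x):=\tfrac12(x-x_*)^{\mathrm T}A(x-x_*).\tag{1.1}$$

Quasi-Newton methods are derived from quadratic models, and with exact line searches they minimize $q$ in at most $n$ steps. Davidon [6] replaced quadratics by the *conic functions*

$$f(x)=f(x_*)+\frac{q(x)}{[1-h^{\mathrm T}(x-x_*)]^2},\qquad h\in\mathbb R^n.\tag{1.2}$$

Sorensen [18] and Ariyawansa [1] then derived *collinear scaling algorithms* that extend the DFP and BFGS methods. In the two-point algorithms, a conic model interpolates $f$ and $f'$ at the last two iterates. Its horizon depends on a free vector $b_k$, and the usual choice is $b_k=f'(x_k)$. Local superlinear convergence is proved in [1, 3, 18], and global convergence on uniformly convex functions in [2].

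These theorems reproduce what is known for quasi-Newton methods, so they do not show what the conic model gains. We ask: *which functions are to these algorithms what quadratics are to the BFGS method?*

We answer this for $n\ge2$, exact line searches and functions satisfying Assumption 2.1 below. With $b_k=f'(x_k)$, the algorithms terminate within $n$ steps from every initial point and matrix exactly when

$$f(x)=f(x_*)+\frac{q(x)}{1+c\,q(x)},\qquad c\in\mathbb R.\tag{1.3}$$

If $f$ is analytic and not of this form, then almost no run terminates, however many steps are allowed. The families (1.2) and (1.3) have only the quadratics in common. The reason for (1.3) is a symmetry. The algorithms are derived from projective transformations of the *variables*, but the direction of their secant vector is invariant under projective transformations of the *function value*.

Changing $b_k$ to another analytic, affinely invariant two-point rule does not recover the conic functions. Such a rule has $n$-step termination either on quadratics alone, or on one family of powers, logarithms or exponentials of quadratics. We find all the rules of the second kind.

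Three lines of earlier work are close to ours. First, algorithms that do terminate on conic functions are given in [6, 10, 14]. They determine the horizon from more than two points. That Davidon's algorithms differ from the later extensions of quasi-Newton methods is pointed out in [15].

Second, methods have been designed to terminate on functions $\varphi\circ q$ by Fried [9], Spedicato [19], and Boland, Kamgnia and Kowalik [5]. Tassopoulos and Storey [20] did so for the rational model (1.3). Once the collinear scaling algorithms are recognized as methods of this kind, the sufficiency of (1.3) follows by the classical conjugate direction argument.

Third, the papers [8, 11, 12] fix the quadratics and describe methods that terminate on them. We fix the method and find all the functions. To our knowledge the link between collinear scaling algorithms and (1.3), the converse theorems and the classification of rules are new.

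Section 2 puts the algorithms in a common form. Section 3 proves termination and classifies the rules. Section 4 proves the converses, by confining runs to planes and studying the Jacobian of one planar step. Section 5 gives exact q-orders for $n=2$. In one variable, conic interpolation raises the order of the secant method to two [4]. In two variables, with exact line searches, we find no gain in order on conic functions but a gain on functions $\varphi\circ q$.

## 2. A common form for the algorithms

This section fixes the class of functions and the iteration, and shows that runs can be confined to subspaces. We write $g:=f'$, $f_k:=f(x_k)$, $g_k:=g(x_k)$ and $s_k:=x_{k+1}-x_k$. Analytic means real analytic, and a null set is a set of Lebesgue measure zero. The following assumption holds throughout.

**Assumption 2.1.** The set $X\subseteq\mathbb R^n$, $n\ge2$, is open and convex, and $f\in C^2(X)$. For each $\bar x\in X$ the set $\{x\in X:f(x)\le f(\bar x)\}$ is compact. Moreover $v^{\mathrm T}f''(x)v>0$ whenever $v\ne0$ and $g(x)^{\mathrm T}v=0$.

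Uniformly convex $C^2$ functions on $\mathbb R^n$ satisfy the assumption. So do (1.2) and (1.3) on suitable ellipsoids containing $x_*$. The assumption passes to the restriction of $f$ to any affine subspace of dimension at least two that meets $X$.

**Lemma 2.2.** *For $x\in X$ and $v\ne0$, the restriction of $f$ to $(x+\mathbb Rv)\cap X$ has exactly one stationary point $p=\Lambda(x,v)$, which is its minimizer. Put*

$$\Gamma(x,v):=\frac{g(x)^{\mathrm T}(x-p)}{2[f(x)-f(p)]}\quad(x\ne p),\qquad \Gamma(x,v):=1\quad(x=p).$$

*Then $\Gamma>0$. The maps $\Lambda$ and $\Gamma$ are continuous, and they are analytic if $f$ is.*

**Proof.** A minimizer exists by compactness. Every stationary point on the line is a nondegenerate local minimizer, so there cannot be two. The implicit function theorem gives the regularity of $\Lambda$. With $\psi(t):=v^{\mathrm T}f''(p+t(x-p))v$ we have

$$\Gamma(x,v)=\int_0^1\psi(t)\,dt\Big/\Big(2\int_0^1(1-t)\psi(t)\,dt\Big).$$

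Both integrals are positive, also when $x=p$. This gives the assertions on $\Gamma$. □

In particular $f$ has a unique stationary point $x_*$, and $f''(x_*)$ is positive definite. We always define $q$ by (1.1).

Now consider Algorithmic Schema 2.1 of [1]. An exact line search meets its requirements [1, (2.6a, b, c)] and gives

$$\gamma_k=\frac{-g_k^{\mathrm T}s_k}{2(f_k-f_{k+1})}=\Gamma(x_k,s_k).$$

The matrix $B_k=H_k^{-1}$ is updated so that $B_{k+1}(\gamma_ks_k)=r_k$, where by [1, (2.5c), (2.8a)]

$$r_k=g_{k+1}-\frac{g_k}{\gamma_k}-\frac{1-\gamma_k}{\gamma_k^2}\,\frac{s_k^{\mathrm T}g_k}{s_k^{\mathrm T}b_k}\,b_k.$$

Call the choice of $b_k$ an *affinely invariant two-point rule* if $b_k/(s_k^{\mathrm T}b_k)$ depends only on $s_k,g_k,g_{k+1}$ and $f_k-f_{k+1}$, transforms like a gradient under linear changes of variables, and is unchanged when $f$ is multiplied by a positive constant.

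When $g_{k+1}\ne0$, these transformations reduce the data to $g_k=e_1$, $g_{k+1}=e_2$, $s_k=-e_1$, leaving only $\gamma_k$ free. Reversing the signs of the other coordinates fixes the data. Hence such a rule is, up to an irrelevant factor, $b_k=g_k+\beta(\gamma_k)g_{k+1}$ for some function $\beta$. It gives

$$\gamma_k^2r_k=\omega(\gamma_k)g_{k+1}-g_k,\qquad \omega(\gamma):=\gamma^2+(\gamma-1)\beta(\gamma).$$

We call the rule analytic if $\beta$ is analytic.

Accordingly, let $\mathcal I\subseteq(0,\infty)$ be an open interval containing the range of $\Gamma$. Let $\omega,\sigma,\chi$ be analytic on $\mathcal I$, with $\omega(1)=1$ and $\sigma,\chi>0$.

**Iteration 2.3.** Choose a *start*, that is, a point $x_0\in X$ and a symmetric positive definite matrix $H_0$. For $k=0,1,\ldots$, stop if $x_k=x_*$, and otherwise set

$$
\begin{aligned}
x_{k+1}&=\Lambda(x_k,H_kg_k),\qquad \gamma_k=\Gamma(x_k,H_kg_k),\qquad u_k=\omega(\gamma_k)g_{k+1}-g_k,\\
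H_{k+1}&=\sigma(\gamma_k)\Big(I-\frac{s_ku_k^{\mathrm T}}{u_k^{\mathrm T}s_k}\Big)H_k\Big(I-\frac{u_ks_k^{\mathrm T}}{u_k^{\mathrm T}s_k}\Big)+\chi(\gamma_k)\frac{s_ks_k^{\mathrm T}}{u_k^{\mathrm T}s_k}.
\end{aligned}
$$

The iteration includes the following methods with exact line searches. The third row uses [1, Lemma 2.2].

| Method | $\omega$ | $\sigma$ | $\chi$ |
|---|---|---|---|
| BFGS generalizer of [1], $b_k=g_k$ | $\gamma^2$ | $1$ | $\gamma^3$ |
| The same with an analytic rule $\beta$ | $\gamma^2+(\gamma-1)\beta$ | $1$ | $\gamma^3$ |
| Sorensen's Algorithm 6.1 in [18] | $\gamma^2$ | $\gamma^2$ | $\gamma^3$ |
| Ordinary BFGS method | $1$ | $1$ | $1$ |

Since $u_k^{\mathrm T}s_k=-g_k^{\mathrm T}s_k>0$, every $H_k$ is positive definite. Since $H_{k+1}u_k=\chi(\gamma_k)s_k$ and $g_{k+1}^{\mathrm T}s_k=0$, we have

$$u_k^{\mathrm T}s_{k+1}=0.\tag{2.1}$$

The iteration is affinely invariant, so we may take $x_*=0$ and $A=I$ when convenient. Dixon's theorem [7] extends to it, so all our results also hold for the DFP generalizer and the rest of the Broyden family.

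**Lemma 2.4.** *The points $x_k$ do not change if each BFGS update in Iteration 2.3 is replaced by a Broyden family update that preserves positive definiteness.*

**Proof.** In terms of $B=H^{-1}$, a Broyden update differs from the BFGS update by a multiple of $zz^{\mathrm T}$, where $z\in\operatorname{span}\{u_k,B_ks_k\}$ and $z^{\mathrm T}s_k=0$. This span lies in $\operatorname{span}\{g_k,g_{k+1}\}$, so $z$ is a multiple of $g_{k+1}$.

Suppose that $\tilde B=B+cgg^{\mathrm T}$ is positive definite and $Bs=\mu g$. Then $\tilde Bs=(\mu+cg^{\mathrm T}s)g$, so $B$ and $\tilde B$ give the same search line. Also

$$\tilde B-\frac{\tilde Bss^{\mathrm T}\tilde B}{s^{\mathrm T}\tilde Bs}=B-\frac{\mu gg^{\mathrm T}}{g^{\mathrm T}s}=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs},$$

so they have the same BFGS update. By induction, the two runs have the same points, and their $k$th matrices differ by a multiple of $g_kg_k^{\mathrm T}$. □

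**Lemma 2.5.** *Let $\Pi$ be an affine subspace of dimension at least two that meets $X$. Suppose that a run for $f|_\Pi$ produces points $x_0,\ldots,x_N$, none equal to the minimizer $x_*$ of $f$. Then some run for $f$ does not terminate within $N$ steps.*

**Proof.** Take coordinates in which $\Pi$ is parallel to $\mathbb R^m\times\{0\}$, and let $\hat H_k$ be the matrices of the given run. Apply the formulae of Iteration 2.3 to $f$ with the singular matrix $H_0=\operatorname{diag}(\hat H_0,0)$. They reproduce the given points, with $H_k=\operatorname{diag}(\hat H_k,0)$.

For $k<N$ we have $H_kg_k\ne0$ and $u_k^{\mathrm T}s_k>0$. By Lemma 2.2 the first $N$ steps therefore depend continuously on $(x_0,H_0)$. The start $(x_0,H_0+\varepsilon I)$ has the required property for small $\varepsilon>0$. □

## 3. Functions on which the algorithms terminate

We first exhibit the symmetry of the usual choice of $b_k$. We then give a sufficient condition for termination under any rule, and solve it. The first result does not need exact line searches.

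**Proposition 3.1.** *Consider a step satisfying* [1, (2.6a, b, c)] *with $b_k=g_k$. Let $m$ be a Möbius function that is finite and increasing on $[f_{k+1},f_k]$. Replacing $f$ by $m\circ f$ replaces $r_k$ by $m'(f_{k+1})r_k$.*

**Proof.** The formulae of [1] are

$$\rho_k^2=(f_k-f_{k+1})^2-(g_k^{\mathrm T}s_k)(g_{k+1}^{\mathrm T}s_k),\qquad \gamma_k=\frac{-g_k^{\mathrm T}s_k}{f_k-f_{k+1}+\rho_k},\qquad r_k=g_{k+1}-\frac{g_k}{\gamma_k^2}.$$

Put $\mu:=m'(f_k)$ and $\mu_+:=m'(f_{k+1})$. Every Möbius function satisfies $[m(y)-m(z)]^2=m'(y)m'(z)(y-z)^2$. Thus $f_k-f_{k+1}$ and $\rho_k$ are both multiplied by $\sqrt{\mu\mu_+}$, and $\gamma_k^2$ is multiplied by $\mu/\mu_+$. Both terms of $r_k$ are therefore multiplied by $\mu_+$. □

We return to exact line searches. Suppose that $f=\varphi\circ q$ with $\varphi'>0$, and put $a:=q(x_k)$, $a_+:=q(x_{k+1})$. The step also minimizes $q$ on its line, so $-q'(x_k)^{\mathrm T}s_k=2(a-a_+)$. Hence

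$$\gamma_k=\gamma(a,a_+):=\frac{\varphi'(a)(a-a_+)}{\varphi(a)-\varphi(a_+)},$$

and

$$u_k=\varphi'(a)A\big[s_k+\eta(a,a_+)(x_{k+1}-x_*)\big],\qquad \eta(a,a_+):=\omega(\gamma(a,a_+))\frac{\varphi'(a_+)}{\varphi'(a)}-1.\tag{3.1}$$

**Definition 3.2.** The function $f$ is *$\omega$-quadratic* if $f=\varphi\circ q$, where $\varphi$ is $C^1$ on the interval $q(X)=[0,\bar a)$, $\varphi'>0$, and

$$\frac{\varphi'(a)}{\varphi'(a_+)}=\omega(\gamma(a,a_+)),\qquad 0\le a_+<a<\bar a.\tag{3.2}$$

Note that (1.1) forces $\varphi'(0)=1$.

**Theorem 3.3.** *If $f$ is $\omega$-quadratic, then Iteration 2.3 terminates within $n$ steps from every start.*

**Proof.** By (3.1) and (3.2), $u_k$ is a positive multiple of $As_k$. We may therefore argue as for quadratics [11]. Suppose that $x_k\ne x_*$ and that

$$q'(x_k)^{\mathrm T}s_j=0,\qquad H_kAs_j\in\mathbb Rs_j\qquad(j<k).$$

For $j<k$ the number $s_k^{\mathrm T}As_j$ is a multiple of $g_k^{\mathrm T}H_kAs_j$, which is zero. It follows that $q'(x_{k+1})^{\mathrm T}s_j=0$ and $H_{k+1}As_j=\sigma(\gamma_k)H_kAs_j$. For $j=k$, the two relations at index $k+1$ follow from the line search and from $H_{k+1}u_k=\chi(\gamma_k)s_k$.

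If $n$ steps are taken, they are thus $A$-conjugate and orthogonal to $q'(x_n)$. Hence $x_n=x_*$. □

To solve (3.2), define for $\kappa\in\mathbb R$ and $z>0$

$$G_\kappa(z):=\Big(\int_0^1\big[t+(1-t)z^{-\kappa}\big]^{1/\kappa}dt\Big)^{-1},$$

where the integrand is $z^{t-1}$ if $\kappa=0$. This function is analytic, with $G_\kappa'>0$ and $G_\kappa(1)=1$. Let $\omega_\kappa$ be its inverse, defined on the interval $\mathcal I_\kappa:=G_\kappa((0,\infty))$.

**Theorem 3.4.** *Let $\varphi\in C^1[0,\bar a)$ satisfy $\varphi'>0$ and $\varphi'(0)=1$, and let all the numbers $\gamma(a,a_+)$ lie in $\mathcal I$. Then (3.2) holds if and only if either $\varphi$ is affine, or there are $\kappa\in\mathbb R$ and $\lambda\ne0$ such that*

$$\omega=\omega_\kappa\ \text{ on }\mathcal I\cap\mathcal I_\kappa,\qquad \varphi'(a)=(1+\kappa\lambda a)^{1/\kappa}.\tag{3.3}$$

*Here $1+\kappa\lambda a>0$, and the power means $e^{\lambda a}$ if $\kappa=0$. In the case (3.3), $\omega'(1)=2$ and $\kappa=\frac34\omega''(1)-2$.*

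**Proof.** An affine $\varphi$ satisfies (3.2) because $\omega(1)=1$. If $\varphi'$ is as in (3.3), then $(\varphi')^\kappa$ is affine, or $\log\varphi'$ is affine if $\kappa=0$. Averaging $\varphi'/\varphi'(a)$ over $[a_+,a]$ gives

$$\gamma(a,a_+)=G_\kappa\big(\varphi'(a)/\varphi'(a_+)\big).$$

For such a $\varphi$, (3.2) says that $\omega=\omega_\kappa$ on a nondegenerate subinterval of $\mathcal I\cap\mathcal I_\kappa$. By analyticity this is equivalent to equality on all of $\mathcal I\cap\mathcal I_\kappa$.

It remains to find the form of a nonaffine solution. For fixed $a$, (3.2) expresses $\varphi'(a_+)$ as an analytic function of $a_+$ and $\varphi(a_+)$. So $\varphi$ solves an analytic differential equation on $[0,a)$, and is analytic. Put $\nu:=\varphi''/\varphi'$ and $t:=a-a_+$. With $\nu$ and $\nu'$ evaluated at $a_+$, Taylor expansion gives

$$\log\frac{\varphi'(a)}{\varphi'(a_+)}=\nu t+\frac{\nu'}2t^2+O(t^3),\qquad \log\gamma=\frac\nu2t+\Big(\frac{\nu'}3-\frac{\nu^2}{24}\Big)t^2+O(t^3).\tag{3.4}$$

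Write $\log\omega(e^y)=c_1y+c_2y^2+O(y^3)$. Since $\nu\not\equiv0$, the terms of order $t$ in (3.2) give $\omega'(1)=c_1=2$. Then $c_2=\frac12\omega''(1)-1$, and the terms of order $t^2$ give

$$\nu'=-\kappa\nu^2,\qquad \kappa:=\tfrac12(3c_2-1)=\tfrac34\omega''(1)-2.$$

Thus $\nu(a)=\lambda/(1+\kappa\lambda a)$ with $\lambda\ne0$, and $\varphi'$ is as in (3.3). □

Integration gives $G_{-1/2}(z)=\sqrt z$, so $\omega_{-1/2}(\gamma)=\gamma^2$. For the usual choice of $b_k$, the $\omega$-quadratic functions are therefore exactly those in (1.3), with $c=-\lambda/2$.

The values $\kappa=0$ and $\kappa=-1$ give exponentials and logarithms of quadratics, and the other values give powers. For instance, $\omega_1(\gamma)=\gamma/(2-\gamma)$ corresponds to $q+\frac12\lambda q^2$. If $\omega'(1)\ne2$, as for the BFGS method, only quadratics are $\omega$-quadratic.

The symmetry in Proposition 3.1 characterizes the usual choice.

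**Corollary 3.5.** *Let $\mathcal I=(0,\infty)$, and let $m\in C^1[0,\bar a)$ be nonaffine with $m'>0$. Suppose that replacing $f$ by $m\circ f$ preserves the direction of $u_k$ for all data with $g_k^{\mathrm T}s_k<0=g_{k+1}^{\mathrm T}s_k$ and $0\le f_{k+1}<f_k<\bar a$. Then $\omega(\gamma)=\gamma^2$ and $m$ is a Möbius function.*

**Proof.** The replacement multiplies $\gamma_k$ by $z:=m'(f_k)(f_k-f_{k+1})/[m(f_k)-m(f_{k+1})]$. The hypothesis says that

$$\omega(\gamma z)=\omega(\gamma)\,m'(f_k)/m'(f_{k+1})\qquad\text{for all }\gamma>0.$$

Taking $\gamma=1$ shows that $m/m'(0)$ solves (3.2), and hence that $\omega(\gamma z)=\omega(\gamma)\omega(z)$. As $m'$ is not constant, $z$ ranges over a nondegenerate interval. By analyticity $\omega$ is multiplicative, so it is a power. Theorem 3.4 shows that the exponent is $2$ and that $m$ is a Möbius function. □

## 4. Failure of termination on all other functions

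We now prove two converses of Theorem 3.3. The first concerns $C^2$ functions and $n$ steps. The second concerns analytic functions and any number of steps. Both are reduced to the plane.

**Lemma 4.1.** *If $f|_\Pi$ is $\omega$-quadratic for every two-dimensional plane $\Pi$ through $x_*$, then $f$ is $\omega$-quadratic.*

**Proof.** The quadratic (1.1) belonging to $f|_\Pi$ is $q|_\Pi$. On each ray from $x_*$, $f$ is a function of $q$. Any two rays lie in a plane, so these functions agree on their common domains and define a single $\varphi$ on $q(X)$. Each instance of (3.2) can be checked in a plane containing a point at which $q=a$. □

Let $n=2$. For $p\in X\setminus\{x_*\}$, let $\ell_p$ be the line through $p$ orthogonal to $g(p)$. Then $p$ minimizes $f$ on $\ell_p$. For $x\in\ell_p\cap X$, $x\ne p$, put

$$u(x,p):=\omega(\Gamma(x,x-p))\,g(p)-g(x).$$

Since $u(x,p)^{\mathrm T}(x-p)<0$, this vector is nonzero and not parallel to $g(p)$. By (2.1), a step from $x$ to $p$ is followed by a search on the line through $p$ with normal $u(x,p)$.

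**Lemma 4.2.** *Let $n=2$. Suppose that for every $p\ne x_*$ the line $\mathbb R\,u(x,p)$ is independent of $x$ on each component of $(\ell_p\cap X)\setminus\{p\}$. Then $f$ is $\omega$-quadratic.*

**Proof.** Take $x_*=0$ and $A=I$. Let $v,w$ be orthonormal, and put $p_\delta:=\Lambda(\delta w,v)$ for small $\delta>0$. Then $p_\delta\ne0$, the line $\ell_{p_\delta}$ has direction $v$, and $p_\delta\to0$ as $\delta\to0$. If $t>0$ and $tv\in X$, Lemma 2.2 gives

$$u(p_\delta+tv,p_\delta)\to-g(tv).$$

Hence $\det(g(tv),g(t'v))=0$ for any two such numbers $t,t'$. Dividing by $t'$ and letting $t'\to0$ shows that $g(tv)$ is parallel to $v$.

The gradient is therefore radial. The intersection of a level set with a circle about $0$ is then open in the circle. It is also closed, by compactness. So $X$ is a disc or the whole plane, and $f=\varphi\circ q$. The formula $\varphi'(t^2/2)=v^{\mathrm T}g(tv)/t$ shows that $\varphi\in C^1[0,\bar a)\cap C^2(0,\bar a)$ and $\varphi'>0$.

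Now fix $p\ne0$ and a unit vector $v\perp p$, and put $a_+:=q(p)$. By (3.1), $u(p+tv,p)$ is parallel to

$$-tv+\eta(a_++t^2/2,\,a_+)\,p.$$

The hypothesis says that $\eta(a_++t^2/2,a_+)/t$ is constant for $t>0$. Since $\varphi$ is $C^2$ near $a_+$ and $\omega(1)=1$, the numerator is $O(t^2)$. The constant is therefore zero. This proves (3.2) for $a_+>0$, and continuity gives it for $a_+=0$. □

**Theorem 4.3.** *Let $f$ satisfy Assumption 2.1. Iteration 2.3 terminates within $n$ steps from every start if and only if $f$ is $\omega$-quadratic.*

**Proof.** Sufficiency is Theorem 3.3. We prove necessity by induction on $n$.

Let $n=2$, and take $p\ne x_*$ and $x\in(\ell_p\cap X)\setminus\{p\}$. Since $g(x)^{\mathrm T}(x-p)>0$, some positive definite $H_0$ satisfies $H_0g(x)=x-p$. The run from $(x,H_0)$ has $x_1=p$, and by hypothesis $x_2=x_*$. Thus $u(x,p)\perp p-x_*$ for every such $x$, and Lemma 4.2 applies.

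Let $n\ge3$, and let $\Pi$ be a hyperplane through $x_*$. Suppose that some run for $f|_\Pi$ does not terminate within $n-1$ steps. Then the gradient of $f|_\Pi$ is nonzero at $x_0,\ldots,x_{n-1}$. By continuity this remains true when $\Pi$ and $x_0$ are translated slightly, to a parallel hyperplane $\Pi'$ that does not contain $x_*$.

The translated run produces $n+1$ points of $\Pi'$, none equal to $x_*$. By Lemma 2.5, some run for $f$ does not terminate within $n$ steps, contrary to hypothesis. So all runs for $f|_\Pi$ terminate within $n-1$ steps, and $f|_\Pi$ is $\omega$-quadratic by induction. Every two-dimensional plane through $x_*$ lies in such a hyperplane, so Lemma 4.1 completes the proof. □

To treat any number of steps, we regard the planar iteration as a map. For $n=2$, let $\Sigma$ be the set of pairs $(x,\ell)$, where $\ell$ is a line through $x\in X$ and $x$ does not minimize $f$ on $\ell$. This is an open subset of $X\times\mathbb{RP}^1$. Let $Z\subset\Sigma$ be the null set of pairs with $x_*\in\ell$.

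The *state* of a run at $x_k\ne x_*$ is $(x_k,\,x_k+\mathbb Rs_k)$. One step defines a map $\Phi:\Sigma\setminus Z\to\Sigma$. A run with $x_0\ne x_*$ terminates exactly when one of its states lies in $Z$.

**Lemma 4.4.** *Let $n=2$, and let $f$ be analytic and not $\omega$-quadratic. Let $E\subset\Sigma$ be a null set. Then the run from almost every start is infinite and has no state in $E$.*

**Proof.** Let $J$ be rotation through $\pi/2$, and put

$$D:=\{(p,t):p\in X\setminus\{x_*\},\ p+tJg(p)\in X\}.$$

This open set is connected, because $X\setminus\{x_*\}$ is connected and each fibre is an interval containing $0$. The map $(p,t)\mapsto(p+tJg(p),\ell_p)$ takes $D\cap\{t\ne0\}$ bijectively onto $\Sigma\setminus Z$. It and its inverse are analytic by Lemma 2.2.

In these coordinates $\Phi$ sends $(p,t)$ to the point $p$ and the line through $p$ with normal

$$U(p,t):=\omega\big(\Gamma(p+tJg(p),Jg(p))\big)g(p)-g(p+tJg(p)).$$

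If lines are described by their angles, the Jacobian determinant of $\Phi$ is $W/\|U\|^2$, where $W:=\det(U,\partial_tU)$.

The function $W$ is analytic on all of $D$. If it vanished identically, Lemma 4.2 would make $f$ $\omega$-quadratic. Its zero set is therefore null, and elsewhere $\Phi$ is a local diffeomorphism. Hence preimages of null sets under $\Phi$ are null, and so is $\bigcup_{k\ge0}\Phi^{-k}(Z\cup E)$.

Finally, the map from a start with $x_0\ne x_*$ to its initial state is a submersion. Preimages of null sets under it are null as well. □

**Theorem 4.5.** *Let $f$ be analytic and satisfy Assumption 2.1. If $f$ is not $\omega$-quadratic, then the starts from which Iteration 2.3 terminates form a null set.*

**Proof.** The starts form an open convex subset $\Omega$ of a finite-dimensional vector space. Let $E_N$ consist of those that terminate within $N$ steps. Its complement is open by continuity. It suffices to show that each $E_N$ is null.

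By Lemma 4.1, there is a two-dimensional plane $\Pi$ through $x_*$ such that $f|_\Pi$ is not $\omega$-quadratic. Lemma 4.4 gives an infinite run in $\Pi$. Lemma 2.5 then gives a start outside $E_N$.

Take any straight line through this start. Parametrize its intersection with $\Omega$ affinely as $(x_0(t),H_0(t))$, where $t$ ranges over an open interval $T$ and $t=0$ is the given start. We claim that for each $k\le N$ there are

- an analytic map $x_k:T\to X$,
- a matrix $H_k$ of meromorphic functions on $T$, and
- a set $D_k\subset T\setminus\{0\}$ with no accumulation point in $T$,

such that for $t\notin D_k$ the run does not terminate within $k$ steps, and has $k$th point $x_k(t)$ and $k$th matrix $H_k(t)$.

For $k=0$, take $D_0:=\{t:x_0(t)=x_*\}$. Suppose that the claim holds for some $k<N$. The vector $H_k(t)g(x_k(t))$ is meromorphic and is nonzero outside $D_k$. Near any $t_0\in T$ it therefore equals $(t-t_0)^jv(t)$, where $j$ is an integer and $v$ is analytic and nonvanishing. Put

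$$x_{k+1}(t):=\Lambda(x_k(t),v(t)),\qquad \gamma_k(t):=\Gamma(x_k(t),v(t)).$$

Neither $\Lambda$ nor $\Gamma$ changes when $v$ is multiplied by a nonzero number. These local definitions therefore agree, and give analytic maps of all of $T$ into $X$ and $\mathcal I$.

It follows that $s_k(t)$ and $u_k(t)$ are analytic, with $u_k^{\mathrm T}s_k>0$ outside $D_k$. The update formula thus defines a meromorphic $H_{k+1}$. Since $x_{k+1}(0)\ne x_*$, the zeros of $x_{k+1}(t)-x_*$ do not accumulate in $T$. Adding them to $D_k$ gives $D_{k+1}$ and proves the claim.

Every line through the given start consequently meets $E_N$ in a countable set. Integration in polar coordinates about that start shows that $E_N$ is null. □

Combining Lemma 2.4 with Theorems 3.4, 4.3 and 4.5 answers the question of Section 1.

**Corollary 4.6.** *Let $f$ satisfy Assumption 2.1. Consider Algorithmic Schema 2.1 of* [1] *with exact line searches and positive definite Broyden family updates.*

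(i) *With $b_k=g_k$, every run terminates within $n$ steps if and only if $f$ has the form (1.3). If $f$ is analytic and not of that form, almost every run is infinite. The same holds for Algorithm 6.1 of* [18] *with exact line searches.*

(ii) *With any analytic, affinely invariant two-point rule, almost every run on a conic function (1.2) with $h\ne0$ is infinite.*

**Proof.** Only (ii) needs a further remark. An $\omega$-quadratic function is even about $x_*$, whereas (1.2) has the nonzero cubic term $2h^{\mathrm T}(x-x_*)q(x)$. □

Analyticity cannot be weakened to $C^\infty$ in Theorem 4.5, since $f$ may be quadratic near $x_*$ only. The initial matrix must also be allowed to vary, since $H_0=A^{-1}$ minimizes every $\varphi\circ q$ in one step.

## 5. Exact q-orders of convergence in two variables

In this section $n=2$, $f$ is analytic, and $\varepsilon_k:=\|x_k-x_*\|$. We write $y_k\asymp z_k$ if $y_k/z_k$ lies between two positive constants, which may depend on the run. An infinite convergent run has *exact q-order* $\tau$ if $\varepsilon_{k+1}\asymp\varepsilon_k^\tau$.

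For the BFGS method, Powell [16] discusses upper bounds by products of earlier errors. Individual runs on $C^\infty$ functions can have q-order one [13]. We obtain two-sided bounds for almost every run. First we check convergence, by a planar argument of the kind used in [17].

**Lemma 5.1.** *Every infinite run converges to $x_*$.*

**Proof.** The points lie in a compact set and $f_k$ converges. A limit $(x,p)$ of pairs $(x_k,x_{k+1})$ satisfies $f(x)=f(p)$ and $g(p)^{\mathrm T}(x-p)=0$. So $x=p$ by Lemma 2.2. Hence $s_k\to0$, $\gamma_k\to1$ and $u_k\to0$.

Let $\alpha_k\in(0,1]$ be the cosine of the angle between $s_k$ and $-g_k$. Since $s_k\perp g_{k+1}$ and $s_{k+1}\perp u_k$,

$$\alpha_k=\frac{|\det(g_k,g_{k+1})|}{\|g_k\|\,\|g_{k+1}\|},\qquad \alpha_{k+1}=\frac{|\det(u_k,g_{k+1})|}{\|u_k\|\,\|g_{k+1}\|}=\alpha_k\frac{\|g_k\|}{\|u_k\|}.$$

If $\lim f_k>f(x_*)$, then $\|g_k\|$ is bounded away from zero, and $\alpha_k\to\infty$. This is impossible. □

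**Theorem 5.2.** *Let $n=2$, and let $f$ be analytic, satisfy Assumption 2.1 and have $f'''(x_*)\ne0$. Then almost every run of Iteration 2.3 has exact q-order $(1+\sqrt5)/2$, whatever $\omega$ is. This applies in particular to nonquadratic conic functions.*

**Proof.** Take $x_*=0$ and $A=I$. Put $v=v(\theta):=(\cos\theta,\sin\theta)^{\mathrm T}$ and $w:=v(\theta+\pi/2)$. We describe a state near $0$ by coordinates $(\xi,\zeta,\theta)$. Its line is $\zeta w+\mathbb Rv$, and its point is $x=p+\xi v$, where

$$p:=\Lambda(\zeta w,v)=\zeta w+O(\zeta^2).$$

The vector

$$R:=\big[g(x)-\omega(\Gamma(x,v))g(p)\big]/\xi$$

is analytic, because its numerator vanishes at $\xi=0$. At $\zeta=0$ it equals $g(\xi v)/\xi=v+O(\xi)$.

The next line passes through $p$ and has unit normal $w_+=R/\|R\|$. So the next state has $\zeta_+=p^{\mathrm T}w_+$ and $\xi_+=(p-p_+)^{\mathrm T}v_+$. With $d:=|\xi|+|\zeta|$ this gives

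$$\xi_+=-\zeta[1+O(d)],\qquad \zeta_+=\zeta\big[C(\theta)\xi+O(|\xi|^2+|\zeta|)\big],\qquad \theta_+=\theta-\tfrac\pi2+O(d),\tag{5.1}$$

where

$$C(\theta):=\tfrac12f'''(0)[v,v,w]=\tfrac16\,\frac{d}{d\theta}f'''(0)[v,v,v].$$

The cubic form is odd and nonzero, so it is not constant on the unit circle. Thus $C$ is a nonzero trigonometric polynomial, and $C(\theta+\pi)=-C(\theta)$.

The functions $\xi_+$, $\zeta_+$ and $\theta_+-\theta$ are analytic and periodic in $\theta$. They extend holomorphically to a region $|\xi|,|\zeta|,|\operatorname{Im}\theta|<\delta$. The estimates (5.1) persist on a smaller such region, since they concern Taylor coefficients in $(\xi,\zeta)$.

One step takes $d$ to $O(d)$, and two steps take it to $O(d^2)$. For initial data in a still smaller region, the iterates therefore stay in the domain, and $\theta_k+k\pi/2$ converges uniformly. The limit $\Theta(\xi,\zeta,\theta)$ is holomorphic, with $\Theta(0,0,\theta)=\theta$. Hence the real states in this region at which $C(\Theta)C(\Theta+\pi/2)=0$ form a null set $E$.

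Since $f'''(0)\ne0$, $f$ is not $\omega$-quadratic. By Lemmas 4.4 and 5.1, almost every run is infinite, enters the region and avoids $E$. Along such a run, for large $k$, we have $\zeta_k\ne0$ and $|C(\theta_k)|$ is bounded away from zero. By (5.1), $\zeta_k/\xi_k\to0$, and so

$$|\zeta_{k+1}|\asymp|\zeta_k||\xi_k|\asymp|\zeta_k||\zeta_{k-1}|.$$

As $\varepsilon_{k+1}\asymp|\zeta_k|$, we obtain $\varepsilon_{k+2}\asymp\varepsilon_{k+1}\varepsilon_k$.

Put $\tau:=(1+\sqrt5)/2$ and $L_k:=\log(\varepsilon_{k+1}/\varepsilon_k^\tau)$. Then $L_{k+1}=(1-\tau)L_k+O(1)$. Since $|1-\tau|<1$, the sequence $L_k$ is bounded. □

The last theorem shows where the use of function values does raise the order. The number $S$ in it is the Schwarzian derivative of $\varphi$ at $0$, which vanishes for Möbius functions.

**Theorem 5.3.** *Let $n=2$, and let $f=\varphi\circ q$ be analytic and satisfy Assumption 2.1. Put $S:=\varphi'''(0)-\frac32\varphi''(0)^2$.*

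(i) *If $\varphi''(0)\ne0$, almost every run with $\omega\equiv1$ has exact q-order $1+\sqrt2$.*

(ii) *If $S\ne0$, almost every run with $\omega(\gamma)=\gamma^2$ has exact q-order $3$.*

**Proof.** Take $x_*=0$ and $A=I$. The function $\varphi$ is analytic at $0$, because $f$ is even and analytic on each line through $0$. In both cases $f$ is not $\omega$-quadratic, by Theorem 3.4. So almost every run is infinite and converges to $0$.

Each new iterate is the point of its search line nearest to $0$. Put $\eta_k:=\eta(q(x_k),q(x_{k+1}))$. Then (2.1) and (3.1) give

$$\varepsilon_{k+2}=\frac{|\eta_k|\,\varepsilon_{k+1}^2}{\big(\|s_k\|^2+\eta_k^2\varepsilon_{k+1}^2\big)^{1/2}},\qquad \|s_k\|^2=\varepsilon_k^2-\varepsilon_{k+1}^2.$$

Apply (3.4) with $t=\frac12\|s_k\|^2$, noting that $S=\nu'(0)-\frac12\nu(0)^2$. In cases (i) and (ii) respectively,

$$\eta_k=-\tfrac12\varphi''(0)\|s_k\|^2\,[1+O(\varepsilon_k^2)],\qquad \eta_k=\tfrac1{24}S\|s_k\|^4\,[1+O(\varepsilon_k^2)].$$

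In particular $\varepsilon_{k+1}=O(\varepsilon_k^2)$. Hence $\sum\varepsilon_k^2<\infty$ and $\|s_k\|=\varepsilon_k[1+O(\varepsilon_k^2)]$. It follows that

$$\varepsilon_{k+2}=K\varepsilon_{k+1}^2\varepsilon_k^{\,j}\,[1+O(\varepsilon_k^2)]$$

for a constant $K>0$, where $j=1$ in case (i) and $j=3$ in case (ii).

Put $\tau:=1+\sqrt{1+j}$ and $L_k:=\log(\varepsilon_{k+1}/\varepsilon_k^\tau)$. Then

$$L_{k+1}=(2-\tau)L_k+\log K+O(\varepsilon_k^2).$$

In case (i), $|2-\tau|<1$, so $L_k$ is bounded. In case (ii), $L_{k+2}=L_k+O(\varepsilon_k^2)$, so $L_k$ is again bounded. □

Both parts apply to $f=e^q$, for which $\varphi''(0)=1$ and $S=-\frac12$. On this function of two variables, with exact line searches, the DFP and BFGS generalizers of [1] with $b_k=g_k$ converge cubically from almost every start, while the DFP and BFGS methods have order $1+\sqrt2$.

## References

[1] K.A. Ariyawansa, "Deriving collinear scaling algorithms as extensions of quasi-Newton methods and the local convergence of DFP- and BFGS-related collinear scaling algorithms," *Mathematical Programming* 49 (1990) 23–48.

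[2] K.A. Ariyawansa and N. Begashaw, "Global convergence of a class of collinear scaling algorithms with inexact line searches on convex functions," *Computing* 63 (1999) 145–169.

[3] K.A. Ariyawansa and D.T.M. Lau, "Local and q-superlinear convergence of a class of collinear scaling algorithms that extends quasi-Newton methods with Broyden's bounded-φ class of updates," *Optimization* 23 (1992).

[4] P. Bjørstad and J. Nocedal, "Analysis of a new algorithm for one-dimensional minimization," *Computing* 22 (1979) 93–100.

[5] W.R. Boland, E.R. Kamgnia and J.S. Kowalik, "A conjugate-gradient optimization method invariant to nonlinear scaling," *Journal of Optimization Theory and Applications* 27 (1979) 221–230.

[6] W.C. Davidon, "Conic approximations and collinear scalings for optimizers," *SIAM Journal on Numerical Analysis* 17 (1980) 268–281.

[7] L.C.W. Dixon, "Quasi-Newton algorithms generate identical points," *Mathematical Programming* 2 (1972) 383–387.

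[8] A. Forsgren and T. Odland, "On exact linesearch quasi-Newton methods for minimizing a quadratic function," arXiv:1503.01892 (2015).

[9] I. Fried, "N-step conjugate gradient minimization scheme for nonquadratic functions," *AIAA Journal* 9 (1971) 2286–2287.

[10] H. Gourgeon and J. Nocedal, "A conic algorithm for optimization," *SIAM Journal on Scientific and Statistical Computing* 6 (1985) 253–267.

[11] H.Y. Huang, "Unified approach to quadratically convergent algorithms for function minimization," *Journal of Optimization Theory and Applications* 5 (1970) 405–423.

[12] T.G. Kolda, D.P. O'Leary and L. Nazareth, "BFGS with update skipping and varying memory," *SIAM Journal on Optimization* 8 (1998) 1060–1083.

[13] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596 (2026).

[14] L. Lukšan, "Variable metric methods for a class of extended conic functions," *Kybernetika* 21 (1985), no. 2.

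[15] "On collinear scaling algorithms that extend quasi-Newton methods," conference abstract, OSTI record 35777, https://www.osti.gov/biblio/35777.

[16] M.J.D. Powell, "On the rate of convergence of variable metric algorithms for unconstrained optimization," in: *Proceedings of the International Congress of Mathematicians, Warszawa 1983*, Vol. 2 (PWN and North-Holland, 1984) pp. 1525–1539.

[17] M.J.D. Powell, "On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables," *Mathematical Programming* 87 (2000) 281–301.

[18] D.C. Sorensen, "The q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization," *SIAM Journal on Numerical Analysis* 17 (1980) 84–114.

[19] E. Spedicato, "A variable-metric method for function minimization derived from invariancy to nonlinear scaling," *Journal of Optimization Theory and Applications* 20 (1976) 315–329.

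[20] A. Tassopoulos and C. Storey, "A conjugate-direction method based on a nonquadratic model," *Journal of Optimization Theory and Applications* 43 (1984) 371–381.
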